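# An Optimal Polynomial-Time Algorithm for Purely Private Covariance Estimation on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known private covariance estimators either have an additive error that ignores the shape of the data, or a relative error that is valid only for well-behaved data. We give a polynomial-time, purely $\varepsilon$-differentially private estimator that adapts to the shape of every dataset. For records $x_1,\dots,x_n\in\mathbb R^d$ of norm at most $R$ and any $\lambda>0$, its output lies, with high probability, between $\sum_{i\notin D}x_ix_i^\top$ and $\sum_i x_ix_i^\top+\lambda I$ in the semidefinite order, where $|D|=O\big(\frac{d^2}{\varepsilon}\log(2+\frac{dR^2}{\varepsilon\lambda})\big)$. We prove a matching lower bound for algorithms with unlimited running time. We also obtain a private Mahalanobis outlier test that rejects a number of records only linear in $d$. Both algorithms rest on a general principle: a cost-sharing mechanism with exponentially distributed budgets makes posterior sampling purely private whenever the negative log-evidence is submodular.

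## 1 Introduction

Least squares, principal component analysis and whitening all access a dataset $x_1,\dots,x_n\in\mathbb R^d$ through the matrix $\Sigma=\sum_i x_ix_i^\top$, which we call its covariance. Releasing this matrix under differential privacy (Dwork et al., 2006) is one of the oldest problems in private learning (Blum et al., 2005). We study it under pure privacy, that is, with $\delta=0$.

For worst-case data, the standard guarantee is additive. If all records have norm at most $R$, the optimal spectral error is of order $dR^2/\varepsilon$ (d'Orsi and Novikov, 2025). This error is the same in every direction, so it erases the small eigenvalues of an ill-conditioned covariance.

Relative guarantees, of the form $(1-\alpha)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma$, preserve these eigenvalues but need assumptions on the data. Polynomial-time purely private algorithms are known for Gaussian samples (Alabi et al., 2023; Hopkins et al., 2023). Under weaker notions of privacy, there are algorithms for data without high-leverage points (Brown et al., 2023) and for data whose covariance survives subsampling (Mahpud and Sheffet, 2025).

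On arbitrary data, relative accuracy with respect to $\Sigma$ itself is impossible, because a single record may account for an entire direction. For real-valued monotone statistics, the established remedy is to compare with the dataset after a few deletions (Fang et al., 2022; Dick et al., 2023). The matrix form of this benchmark asks for an output $\hat\Sigma$ such that

$$\sum_{i\notin D}x_ix_i^\top\;\preceq\;\hat\Sigma\;\preceq\;\Sigma+\lambda I\tag{1}$$

for a small set $D\subseteq[n]$. The set $D$ is not released, and $\lambda>0$ is a precision chosen by the user.

Requirement (1) contains both kinds of guarantee. With $D=\varnothing$ and $\lambda\asymp dR^2/\varepsilon$, it is the additive one. With small $\lambda$, it gives relative accuracy on every dataset whose covariance is stable under $|D|$ deletions. The work above leaves open how small $D$ can be for arbitrary data, and whether the optimum can be reached efficiently.

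**Contribution of the Paper.** We settle both questions. For $d\ge2$, constant success probability and $\lambda$ below a small constant multiple of $dR^2/\varepsilon$, the optimal size of $D$ is

$$\Theta\Big(\frac{d^2}{\varepsilon}\log\frac{dR^2}{\varepsilon\lambda}\Big)$$

for all sufficiently large $n$, and it is attained in polynomial time. We know of no earlier algorithm with this guarantee, even an inefficient one. We also show that testing for Mahalanobis outliers is cheaper than estimating the covariance, by a factor of about $d$.

The main difficulty is to find, privately, an ellipsoid that encloses almost all records and is not too wide in any direction. Recursive preconditioning (Kamath et al., 2019) shrinks such an ellipsoid by a constant factor at a time. On arbitrary data, each stage spends privacy and may discard further records.

We instead handle all scales with one draw from a Gaussian posterior. Such a draw is normally not private, since one record can change the normalizing constant by an unbounded factor. We treat the negative logarithm of that constant as a cost, and let the records pay for it out of independent exponential budgets. The probability that a set of records can pay then cancels its normalizing constant exactly.

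### 1.1 Related Work

**Private covariance estimation.** Additive bounds were developed by Kapralov and Talwar (2013), Amin et al. (2019) and Dong et al. (2022), among others. The last of these adapts to the Euclidean norms of the records. A qualitative relative of (1) is to output a subspace of the span of the data that contains most records. Kaplan et al. (2025) and Moran and Yan (2026) study that problem under approximate privacy.

**Outlier removal.** Dunagan and Vempala (2004) analyzed repeated deletion of high-leverage points without privacy. The private filters closest to ours are those of Brown et al. (2023) and Duchi et al. (2023), the latter of which also deletes points using random thresholds. Both give approximate privacy, and their accuracy guarantees are for data with few outliers.

**Posterior sampling and cost sharing.** Posterior sampling is private when the log-likelihood is bounded (Wang et al., 2015), as a case of the exponential mechanism. The parity learner of Kasiviswanathan et al. (2011) subsamples the data and then draws from a posterior. It uses the fact that one record changes the normalizing constant by a factor of at most two, and our sampler removes the need for such a bound. Our selection rule is the mechanism of Moulin (1999), with the egalitarian shares of Dutta and Ray (1989); see also Fujishige (1980). We have not seen this mechanism used to obtain differential privacy.

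## 2 Preliminaries

This section fixes the setting and describes the algorithms. We write $A+i$ and $A-i$ for $A\cup\{i\}$ and $A\setminus\{i\}$, and we assume $\varepsilon\in(0,1]$ throughout. Running times refer to exact real arithmetic, including square roots, logarithms, and Gaussian and exponential samples.

### 2.1 Privacy & Clipped Covariances

Two datasets of size $n$ are neighbors if they differ in one record. An algorithm is *$\varepsilon$-private* if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ between neighbors. Privacy parameters add under adaptive composition.

For $A\subseteq[n]$ and $u\in[0,\infty)^n$, let $\Sigma_A=\sum_{i\in A}x_ix_i^\top$ and $\Sigma_u=\sum_iu_ix_ix_i^\top$. Given $\lambda>0$, define

$$\Gamma=\ln\det(I+\Sigma/\lambda),\qquad \Gamma_k=\max_{u\ge0,\ \|u\|_1\le k}\ln\det(I+\Sigma_u/\lambda).$$

For $M\succ0$, the clipping weights and the clipped covariance are

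$$w_i(M)=\frac{1}{\max\{1,\;x_i^\top M^{-1}x_i\}},\qquad \Sigma^M=\sum_iw_i(M)\,x_ix_i^\top.$$

We release a clipped covariance as

$$\mathrm{Rel}(M,\varepsilon)=\Sigma^M+\varepsilon^{-1}M^{1/2}(W_1-W_2)M^{1/2},$$

where $W_1,W_2$ are independent standard $d\times d$ Wishart matrices with $d+1$ degrees of freedom.

### 2.2 Cost-Sharing Sampler

Let $\pi$ be a probability measure that does not depend on the data. Suppose that each record $x_i$ determines a measurable likelihood $\psi_i$ with values in $[0,1]$. The *cost* of $A\subseteq[n]$ is its negative log-evidence,

$$c(A)=-\ln\int\prod_{i\in A}\psi_i(z)\,d\pi(z).$$

This function is nondecreasing, and $c(\varnothing)=0$. We assume that it is finite and submodular for every dataset.

For $t\ge0$, let $B_t(A)$ be the largest minimizer of $c(B)-t|B|$ over $B\subseteq A$. The *share* of $i\in A$ is

$$\xi_i(A)=\min\{t\ge0:i\in B_t(A)\}.$$

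It depends only on the records in $A$. Appendix A verifies that these objects are well defined and have the classical properties

$$\sum_{i\in A}\xi_i(A)=c(A),\qquad \xi_i(A')\le\xi_i(A)\quad\text{for }i\in A\subseteq A'.\tag{2}$$

> **Algorithm 1: Cost-sharing sampler**
>
> 1. Set $p=\varepsilon/3$. Independently for each $i$, draw a budget $v_i\sim\mathrm{Exp}(1)$ with probability $p$, and set $v_i=-1$ otherwise.
> 2. Set $K=[n]$. While some $i\in K$ has $v_i<\xi_i(K)$, remove it from $K$.
> 3. Output $Z$ with density $e^{c(K)}\prod_{i\in K}\psi_i$ with respect to $\pi$.

For $v_i\ge0$, the test in Step 2 asks whether $i\notin B_{v_i}(K)$. It can be decided by minimizing $c(B)-v_i|B|$ with and without the constraint $i\in B$. Step 2 therefore takes $O(n^2)$ submodular minimizations, each strongly polynomial given access to $c$ (Iwata et al., 2001).

### 2.3 Covariance Estimator

We write $\mathrm{Sketch}(\lambda,\varepsilon,m)$ for the following instance of Algorithm 1. Under $\pi$, the matrix $Z\in\mathbb R^{m\times d}$ has independent rows $N(0,(\varepsilon\lambda)^{-1}I)$, and $\psi_i(Z)=e^{-\|Zx_i\|^2/2}$. Then

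$$c(A)=\frac m2\ln\det\Big(I+\frac{\Sigma_A}{\varepsilon\lambda}\Big).$$

The marginal cost of $i\notin A$ is $\frac m2\ln\big(1+x_i^\top(\varepsilon\lambda I+\Sigma_A)^{-1}x_i\big)$. It is nonincreasing in $A$, so $c$ is submodular. Given $K$, the output has independent rows $N(0,V^{-1})$, where

$$V=\varepsilon\lambda I+\Sigma_K.$$

Algorithm 2 turns a sketch into an estimate with a constant-factor guarantee. Algorithm 3 uses such estimates to choose the ellipsoid for one final release.

> **Algorithm 2: $\mathrm{Coarse}(\lambda,\varepsilon,h)$, for an integer $h\ge d$**
>
> 1. Draw $Z=\mathrm{Sketch}(\lambda,\varepsilon,128h)$ and set $G=8(Z^\top Z)^{-1}$.
> 2. Set $H=\mathrm{Rel}(G,\varepsilon)+16hG/\varepsilon$. Output $H$ if $H\succeq0$, and $0$ otherwise.

> **Algorithm 3: Covariance estimator, with inputs $\lambda,\varepsilon,\beta,k$**
>
> 1. Set $h=d+\lceil\ln(10/\beta)\rceil$, $\tau=30h/\varepsilon$, $J=\max\{0,\lceil\log_2(n/k)\rceil\}$ and $M_J=\frac{\lambda}{4\tau}I$.
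> 2. For $j=J,J-1,\dots,1$:
>    - Set $n_j=2^jk$ and $U_j=\{i:x_i^\top M_j^{-1}x_i>1\}$.
>    - Compute $H_j=\mathrm{Coarse}\big(2^j\lambda,\frac{\varepsilon}{1000j^2},jh\big)$ on the dataset with the records outside $U_j$ replaced by $0$.
>    - Let $\varphi_j(t)=\operatorname{tr}\big((M_j+tH_j)^{-1}H_j\big)$. Set $t_j=0$ if $\varphi_j(0)\le n_j/4$. Otherwise find $t_j>0$ with $n_j/8\le\varphi_j(t_j)\le n_j/4$.
>    - Set $M_{j-1}=M_j+t_jH_j$.
> 3. Output $\hat\Sigma=\mathrm{Rel}(M_0,\varepsilon/2)-\tau M_0+\lambda I$.

## 3 Main Results

Our first theorem establishes (1). Privacy requires no bound on the records, and accuracy depends on them only through $\Gamma_k$. The proof is in Appendix D.1.

**Theorem 3.1.** *Let $\lambda>0$, $\beta\in(0,1)$, $k\ge1$ and $h=d+\lceil\ln(10/\beta)\rceil$. Algorithm 3 is $\varepsilon$-private and runs in time polynomial in $n$ and $h$. There is a universal constant $C$ such that, if*

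$$k\ge\frac{Ch}{\varepsilon}(\Gamma_k+h),\tag{3}$$

*then with probability at least $1-\beta$ the output satisfies (1) for some $D$ with $|D|\le7k$.*

*In particular, if $\|x_i\|\le R$ for all $i$, a choice of $k$ that does not depend on the data gives*

$$|D|=O\Big(\frac{h^2}{\varepsilon}\log\Big(2+\frac{hR^2}{\varepsilon\lambda}\Big)\Big).$$

For $\beta\ge e^{-d}$ we have $h=O(d)$, and the next theorem shows that the bound is tight up to a constant factor. The proof is in Appendix D.2.

**Theorem 3.2.** *Let $d\ge2$, $\kappa=dR^2/(\varepsilon\lambda)\ge e^{48}$ and $n\ge d^2\ln(\kappa)/\varepsilon$. Suppose that, on every dataset of $n$ records of norm at most $R$, an $\varepsilon$-private algorithm satisfies (1) with $|D|\le k$ with probability at least $1/2$. Then*

$$k\ge\frac{d^2\ln\kappa}{576\,\varepsilon}.$$

One release satisfying (1) serves all least-squares problems on the dataset at once. Write $x_i=(a_i,b_i)$, and let $\hat\theta$ minimize $(\theta,-1)^\top\hat\Sigma(\theta,-1)$ over an arbitrary set $\mathcal C$. Applying both sides of (1) gives

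$$\sum_{i\notin D}(\langle a_i,\hat\theta\rangle-b_i)^2\le\inf_{\theta\in\mathcal C}\Big\{\sum_{i=1}^n(\langle a_i,\theta\rangle-b_i)^2+\lambda(1+\|\theta\|^2)\Big\},$$

with the same $D$ for every $\mathcal C$.

The quadratic dependence on $d$ disappears if the goal is only to recognize outliers. The proof of the following theorem is in Appendix D.3.

**Theorem 3.3.** *Let $\beta\in(0,1)$ and $0<\ell\le\varepsilon/\ln(4n/\beta)$. Draw $Z=\mathrm{Sketch}(\lambda,\varepsilon,\lceil64\varepsilon/\ell\rceil)$, and say that $y\in\mathbb R^d$ is rejected if $\|Zy\|^2>8$. Releasing this test is $\varepsilon$-private, and the following hold for every dataset.*

1. *With probability at least $1-\beta$, at most $3000(\Gamma+\ln(4/\beta))/\ell$ records are rejected.*
2. *Each fixed $y$ with $y^\top(\Sigma+\lambda I)^{-1}y\ge\ell$ is rejected with probability at least $1-e^{-4\varepsilon/\ell}$.*

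For records of norm at most $R$ we have $\Gamma\le d\ln(1+nR^2/(d\lambda))$. At the largest permitted $\ell$, the test therefore rejects $d/\varepsilon$ records up to logarithmic factors.

## 4 Privacy and Utility Analysis

We first analyze Algorithm 1 for a general submodular cost, and then specialize to the Gaussian sketch.

### 4.1 Stability of the Sampler

The first lemma gives privacy. It also shows that, given the output, a record that fits the output poorly is unlikely to have been selected.

**Lemma 4.1 (privacy).** *Algorithm 1 is $\varepsilon$-private. Moreover, for every $B\subseteq[n]$, almost surely*

$$\mathbb P[B\subseteq K\mid Z]\le\prod_{i\in B}\frac\varepsilon2\,\psi_i(Z).$$

Most records are not selected. The second lemma shows that almost all of them would add little to the cost of $K$.

**Lemma 4.2 (coverage).** *Let $T=\{i:v_i\ge0\}$ and $L>0$. With probability at least $1-e^{-L}$, at most $45(c(T)+L)/\varepsilon$ indices $i\notin K$ satisfy $c(K+i)-c(K)>1$.*

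Both lemmas are proved in Appendix B.

### 4.2 A Private Ellipsoid

For the Gaussian sketch, a small marginal cost means small leverage.

**Lemma 4.3.** *Let $m\ge2$ and $L>0$. In $\mathrm{Sketch}(\lambda,\varepsilon,m)$, with probability at least $1-2e^{-L}$, at most $46m(\Gamma+L)/\varepsilon$ indices satisfy $x_i^\top V^{-1}x_i>4/m$.*

When $m$ is a large multiple of $d$, the sketch determines $V$ up to a constant factor. The resulting ellipsoid contains almost all records. The conditional bound in Lemma 4.1 shows that it is also small compared with the data clipped to that same ellipsoid.

**Lemma 4.4.** *With probability at least $1-5e^{-h}$, the matrix $G$ in Algorithm 2 satisfies*

$$\#\{i:x_i^\top G^{-1}x_i>1\}\le\frac{6000h(\Gamma+h)}{\varepsilon},\qquad \frac{4h}{\varepsilon}G\preceq\Sigma^G+\lambda I.$$

The next lemma controls the noise. Its rate is that of d'Orsi and Novikov (2025), who use a different distribution. Jiang et al. (2016) proposed adding a single Wishart matrix, but the support of the output then moves with the data. Taking a difference avoids this.

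**Lemma 4.5.** *For fixed $M\succ0$, $\mathrm{Rel}(M,\varepsilon)$ is $\varepsilon$-private. For $h\ge d$, with probability at least $1-2e^{-h}$,*

$$-\frac{15h}{\varepsilon}M\preceq\mathrm{Rel}(M,\varepsilon)-\Sigma^M\preceq\frac{15h}{\varepsilon}M.$$

Together, these bounds give the guarantee of Algorithm 2.

**Lemma 4.6.** *$\mathrm{Coarse}(\lambda,\varepsilon,h)$ is $2\varepsilon$-private. With probability at least $1-7e^{-h}$, its output $H$ is positive definite and there is $w\in[0,1]^n$ such that*

- *(a) $w_i=1$ for all but $6000h(\Gamma+h)/\varepsilon$ indices;*
- *(b) $\Sigma_w\preceq H\preceq9(\Sigma_w+\lambda I)$;*
- *(c) $w_i\,x_i^\top H^{-1}x_i\le\varepsilon/h$ for every $i$.*

Lemmas 4.3–4.6 are proved in Appendix C.

### 4.3 Outline for the Main Bound

Each round of Algorithm 3 halves the bound on the number of records outside the current ellipsoid, so at most $k$ records are clipped at the end. It remains to absorb the final noise into further deletions. For this we show that

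$$2\tau M_0\preceq\lambda I+\Sigma_u$$

for weights with $\|u\|_1\le k/2$ and $0\le u_i\le w_i(M_0)$.

Bounding each round's contribution to $\|u\|_1$ separately would lose a factor of $\log n$. As in the analysis of ellipsoidal rounding (Khachiyan, 1996), we charge this contribution to the increase of $\ln\det M_j$, and the charges telescope. Lemma 4.6(c) gives the coordinatewise bound on $u$. A last step replaces fractional deletions by a set $D$.

## 5 Conclusion

We determined, up to a constant factor, how many records a purely private estimator must give up to approximate an arbitrary covariance in the semidefinite order, and we attained this number in polynomial time. The same sampler yields an outlier test whose cost is linear in the dimension. Our constants are large and the algorithm relies on submodular minimization. Since the privacy proof uses only (2), a natural next step is to find cheaper shares with the same coverage guarantee.

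## A Structural Properties of Cost Shares

The facts in this appendix are classical. We prove them in the form that we use.

**Lemma A.1.** *The sets $B_t(A)$ and the shares $\xi_i(A)$ are well defined. If $A\subseteq A'$ and $t\le t'$, then $B_t(A)\subseteq B_{t'}(A')$. The shares satisfy (2), and $\xi_i(A)\ge c(A)-c(A-i)$.*

*Proof.* Let $B$ be any minimizer for $(A,t)$ and $B'$ any minimizer for $(A',t')$. By submodularity and the optimality of $B$,

$$c(B\cup B')-c(B')\le c(B)-c(B\cap B')\le t|B\setminus B'|\le t'|B\setminus B'|.$$

Hence $B\cup B'$ is a minimizer for $(A',t')$. Taking $(A',t')=(A,t)$ shows that a largest minimizer exists, and the general case gives the inclusion.

For $t\ge c(A)$ we have $B_t(A)=A$. As $t'\downarrow t$, the sets $B_{t'}(A)$ stabilize at a set which, by continuity, is a minimizer at $t$. So the minimum defining $\xi_i(A)$ is attained. The inequality in (2) follows from the inclusion.

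The function $g(t)=\min_{B\subseteq A}\{c(B)+t|A\setminus B|\}$ is continuous and piecewise linear. It has $g(0)=0$, equals $c(A)$ for large $t$, and has derivative $|A\setminus B_t(A)|$ away from its breakpoints. Therefore

$$c(A)=\int_0^\infty|A\setminus B_t(A)|\,dt=\sum_{i\in A}\xi_i(A).$$

Finally, (2) gives $c(A)-\xi_i(A)\le\sum_{j\in A-i}\xi_j(A-i)=c(A-i)$. ∎

Call $A$ *affordable* if $v_i\ge\xi_i(A)$ for all $i\in A$.

**Lemma A.2.** *The final set $K$ in Algorithm 1 is affordable and contains every affordable set.*

*Proof.* The first claim is the stopping condition. If an affordable set $A$ is contained in the current $K$, then $v_i\ge\xi_i(A)\ge\xi_i(K)$ for all $i\in A$. So no member of $A$ is ever removed. ∎

## B Analysis of the Sampler

### B.1 Proof of Lemma 4.1

For $S\subseteq[n]$, consider Algorithm 1 run on the records in $S$ only. For $A\subseteq S$, define

$$N_S(A)=\mathbb P\big[\text{no nonempty }B\subseteq S\setminus A\text{ has }v_j\ge\xi_j(A\cup B)\text{ for all }j\in B\big].$$

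If $A$ is affordable, its members can pay their shares in every superset. By Lemma A.2, $K=A$ therefore holds exactly when $A$ is affordable and the event above occurs. These two events involve disjoint sets of budgets, so they are independent.

Since $\mathbb P[v_j\ge t]=pe^{-t}$ for $t\ge0$, the identity in (2) gives

$$\mathbb P[A\text{ is affordable}]=p^{|A|}e^{-c(A)}.$$

The factor $e^{-c(A)}$ cancels the normalization in Step 3. With respect to counting measure times $\pi$, the joint density of $(K,Z)$ is thus

$$f_S(A,z)=N_S(A)\prod_{j\in A}p\,\psi_j(z).\tag{4}$$

Fix $i\in S$ and $A\subseteq S-i$. We claim that

$$N_S(A+i)\le N_{S-i}(A),\qquad(1-p)N_{S-i}(A)\le N_S(A)\le N_{S-i}(A).\tag{5}$$

For the first inequality, the same sets $B$ are considered on both sides. If the members of $B$ can pay in $A\cup B$, then by (2) they can pay in $(A+i)\cup B$. The last inequality holds because $N_S(A)$ rules out more sets $B$. For the middle one, when $v_i=-1$ no set containing $i$ can pay, and this event is independent of the other budgets.

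Let $f_S(z)=\sum_Af_S(A,z)$ be the density of $Z$. Pairing $A$ with $A+i$, and using (4), (5) and $\psi_i\le1$, we get

$$(1-p)f_{S-i}(z)\le f_S(z)\le(1+p)f_{S-i}(z).$$

The function $f_{S-i}$ does not depend on $x_i$. Replacing $x_i$ thus changes $f_S$ by a factor of at most $(1+p)/(1-p)\le e^\varepsilon$, which proves privacy.

Equations (4) and (5) also give

$$f_S(A+i,z)\le\frac p{1-p}\psi_i(z)f_S(A,z)\le\frac\varepsilon2\psi_i(z)f_S(A,z).$$

Removing the elements of $B$ one at a time, we obtain

$$\sum_{A\supseteq B}f_S(A,z)\le\Big(\prod_{i\in B}\frac\varepsilon2\psi_i(z)\Big)\sum_{A\supseteq B}f_S(A\setminus B,z)\le\Big(\prod_{i\in B}\frac\varepsilon2\psi_i(z)\Big)f_S(z).$$

Taking $S=[n]$ proves the second claim. ∎

### B.2 Proof of Lemma 4.2

Let $P=\{i:v_i\ge2\}$ and $P_i=P\cap[i]$. Each index lies in $P$ independently with probability $q=p/e^2$. Call $i$ a *miss* if its marginal cost with respect to $B_2(P_{i-1})$ exceeds $1$. This is determined by $v_1,\dots,v_{i-1}$.

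Since $B_2(B_2(P))=B_2(P)$, all shares in $B_2(P)$ are at most $2$, so this set is affordable. Hence $B_2(P_{i-1})\subseteq B_2(P)\subseteq K$. By submodularity, every index counted in the lemma is a miss.

We next show that at most $c(P)$ misses lie in $P$. Define

$$\rho(A)=\min_{B\subseteq A}\{c(B)+|A\setminus B|\}.$$

This function is nondecreasing, with $\rho(\varnothing)=0$ and $\rho(P)\le c(P)$. It suffices to prove that a miss $i\in P$ satisfies $i\notin B_1(P_i)$, because then $\rho(P_i)=\rho(P_{i-1})+1$.

Suppose instead that $B_1(P_i)=B+i$ with $B\subseteq P_{i-1}$, and put $B'=B_2(P_{i-1})$. If $B\not\subseteq B'$, then submodularity, monotonicity and the optimality of $B+i$ give

$$c(B\cup B')-c(B')\le c(B+i)-c(B\cap B')\le|B\setminus B'|+1\le2|B\setminus B'|.$$

This contradicts the maximality of $B'$, so $B\subseteq B'$. But then $c(B'+i)-c(B')\le c(B+i)-c(B)\le1$, and $i$ is not a miss.

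Let $X$ be the number of misses and $Y$ the number of misses in $P$, so that $Y\le c(P)\le c(T)$. Reveal the budgets in order. Since $e^{q/2}(1-q+q/e)\le1$, we have $\mathbb E\,e^{qX/2-Y}\le1$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$X\le\frac2q(Y+L)\le\frac{45}{\varepsilon}(c(T)+L).\qquad∎$$

## C Analysis of the Coarse Estimate

### C.1 Proof of Lemma 4.3

The determinant is affine in the coefficient of each rank-one term. The indicators of $i\in T$ are independent with mean $p$, so

$$\mathbb E\det\Big(I+\frac{\Sigma_T}{\varepsilon\lambda}\Big)=\det\Big(I+\frac{p\Sigma}{\varepsilon\lambda}\Big)\le e^\Gamma.$$

Thus $c(K)\le c(T)\le\frac m2(\Gamma+L)$ with probability at least $1-e^{-L}$. Assume this bound and the conclusion of Lemma 4.2.

An index $i\notin K$ with $x_i^\top V^{-1}x_i>4/m$ has marginal cost above $\frac m2\ln(1+4/m)>1$. There are at most $45m(\Gamma+L)/\varepsilon$ such indices.

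For the indices in $K$, let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Sigma_K/(\varepsilon\lambda)$. Then

$$\sum_{i\in K}x_i^\top V^{-1}x_i=\sum_l\frac{\mu_l}{1+\mu_l}\le\sum_l\ln(1+\mu_l)\le\Gamma+L.$$

So at most $m(\Gamma+L)/4$ of these terms exceed $4/m$. Adding the two counts proves the lemma. ∎

### C.2 Proof of Lemma 4.4

Let $m=128h$ and $Q=Z^\top Z=8G^{-1}$. Given $K$, the matrix $ZV^{1/2}$ is standard Gaussian. Since $\sqrt d+\sqrt{2h}\le\sqrt m/4$, Lemma E.1(a) gives, with probability at least $1-2e^{-h}$,

$$\tfrac m2V^{-1}\preceq Q\preceq2mV^{-1}.\tag{6}$$

On this event, $x_i^\top V^{-1}x_i\le4/m$ implies $x_i^\top G^{-1}x_i\le1$. The first claim then follows from Lemma 4.3 with $L=h$.

For the second claim, condition on $Z$ only. Put $g_i=x_i^\top Qx_i$, so that $\psi_i(Z)=e^{-g_i/2}$ and $w_i(G)=\min\{1,8/g_i\}\ge e^{-g_i/4}$. Fix $\theta$ with $\theta^\top Q^{-1}\theta=1$, and let $a_i=\langle\theta,x_i\rangle^2\le g_i$. Expanding the product and applying Lemma 4.1,

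$$\mathbb E\Big[\prod_{i\in K}e^{a_i/4}\,\Big|\,Z\Big]=\sum_{B\subseteq[n]}\mathbb P[B\subseteq K\mid Z]\prod_{i\in B}(e^{a_i/4}-1)\le\prod_{i=1}^n\Big(1+\frac\varepsilon2e^{-g_i/2}(e^{a_i/4}-1)\Big).$$

As $e^{a_i/4}-1\le\frac{a_i}4e^{g_i/4}$, the right side is at most $\exp(\frac\varepsilon8\theta^\top\Sigma^G\theta)$. By Markov's inequality, except with conditional probability $e^{-4h}$,

$$\theta^\top\Sigma_K\theta\le\theta^\top F\theta,\qquad\text{where}\quad F=\tfrac\varepsilon2\Sigma^G+16hQ^{-1}=\tfrac\varepsilon2\Sigma^G+2hG.$$

By scaling, this holds for every fixed $\theta$. The matrix $F$ is determined by $Z$, so we may apply it to $\theta=F^{-1/2}z$ for each $z$ in the net of Lemma E.1(b). Except with probability $9^de^{-4h}\le e^{-h}$, we get $\Sigma_K\preceq2F$. Together with (6),

$$8hG=\tfrac m2Q^{-1}\preceq V\preceq\varepsilon\lambda I+\varepsilon\Sigma^G+4hG.$$

Rearranging gives the second claim. The failure probabilities sum to at most $5e^{-h}$. ∎

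### C.3 Proof of Lemma 4.5

With $d+1$ degrees of freedom, the Wishart density is proportional to $e^{-\operatorname{tr}W/2}\mathbf 1[W\succ0]$. For $\Delta\succeq0$, the density of $W+\Delta$ is therefore at most $e^{\operatorname{tr}\Delta/2}$ times the density of $W$.

We can write

$$\varepsilon M^{-1/2}\,\mathrm{Rel}(M,\varepsilon)\,M^{-1/2}=\sum_i\Delta_i+W_1-W_2,$$

where $\Delta_i\succeq0$ depends only on $x_i$ and has trace at most $\varepsilon$. Replacing $\Delta_i$ by $\Delta_i'$ has the same effect as replacing $(W_1,W_2)$ by $(W_1+\Delta_i',W_2+\Delta_i)$. This multiplies the probability of any event by at most $e^\varepsilon$.

By Lemma E.1(a), each of $W_1,W_2$ has norm at most $(\sqrt{d+1}+\sqrt d+\sqrt{2h})^2\le15h$, except with probability $e^{-h}$. Both are positive semidefinite, so their difference obeys the same bound. ∎

### C.4 Proof of Lemma 4.6

Privacy follows by composing Lemmas 4.1 and 4.5. Take $w=w(G)$. On the events of Lemmas 4.4 and 4.5, claim (a) holds and

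$$\Sigma^G+\frac h\varepsilon G\preceq H\preceq\Sigma^G+\frac{31h}{\varepsilon}G\preceq9(\Sigma^G+\lambda I).$$

This gives $H\succ0$ and (b). It also gives $H^{-1}\preceq\frac\varepsilon hG^{-1}$, which implies (c) because $w_i(G)\,x_i^\top G^{-1}x_i\le1$. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 3.1

**Privacy.** Given the earlier outputs, the input of round $j$ is obtained by applying a fixed map to each record, so neighbors remain neighbors. The total privacy parameter is at most $\sum_{j\ge1}2\varepsilon/(1000j^2)+\varepsilon/2\le\varepsilon$.

**Running time.** Only the choice of $t_j$ needs comment. We have $\varphi_j(t)=\sum_l\mu_l/(1+t\mu_l)$, where $\mu_l\ge0$ are the eigenvalues of $M_j^{-1}H_j$. Hence

$$\varphi_j(t)\le\frac dt,\qquad\varphi_j(t/2)\le2\varphi_j(t),\qquad\varphi_j(t)\ge\frac{\varphi_j(0)}{1+t\varphi_j(0)}.$$

If $\varphi_j(0)>n_j/4$, start at $t=4d/n_j$ and halve $t$ until $\varphi_j(t)\ge n_j/8$. The first two inequalities keep $\varphi_j(t)\le n_j/4$. By the third, the search has stopped once $t\le4/n_j$, so it takes $O(\log 2d)$ steps.

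**Good event.** We take $C=10^9$. Assume that the conclusion of Lemma 4.6 holds in every round, and that the conclusion of Lemma 4.5 holds for the final release. This fails with probability at most

$$\sum_{j\ge1}7e^{-jh}+2e^{-h}\le10e^{-h}\le\beta.$$

Let $w^{(j)}$ be the weights of Lemma 4.6 in round $j$, reset to zero outside $U_j$. Define $U_0$ and $n_0=k$ by the same formulas as for $j\ge1$.

**Step 1: $|U_j|\le n_j$ for all $j$.** This holds for $j=J$. Suppose that it holds for some $j\ge1$. The weights $2^{-j}$ on $U_j$ sum to at most $k$, so

$$\ln\det\big(I+\Sigma_{U_j}/(2^j\lambda)\big)\le\Gamma_k.$$

By Lemma 4.6(a), condition (3) and $j^4\le21\cdot2^j$, the number of $i\in U_j$ with $w_i^{(j)}<1$ is at most

$$6\cdot10^6\,j^4\,\frac{h(\Gamma_k+h)}{\varepsilon}\le\frac{n_j}4.$$

By Lemma 4.6(b), the number of $i\in U_{j-1}$ with $w_i^{(j)}=1$ is at most

$$\operatorname{tr}\big(M_{j-1}^{-1}\Sigma_{w^{(j)}}\big)\le\varphi_j(t_j)\le\frac{n_j}4.$$

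Since $U_{j-1}\subseteq U_j$, we obtain $|U_{j-1}|\le n_{j-1}$. In particular, $|U_0|\le k$.

**Step 2: the noise is dominated by a small total weight.** Define

$$s=\sum_{j=1}^Jt_jn_j,\qquad\sigma=\frac{36\tau s}{k},\qquad u=18\tau\sum_{j=1}^Jt_jw^{(j)}.$$

Step 1 gives $\|u\|_1\le\sigma k/2$, and $n_j\ge k$ gives $u_i\le\sigma/2$ for every $i$. Summing the upper bounds of Lemma 4.6(b),

$$2\tau M_0\preceq\frac{1+\sigma}{2}\lambda I+\Sigma_u.\tag{7}$$

By concavity of $\ln\det$,

$$\ln\det M_{j-1}-\ln\det M_j\ge t_j\varphi_j(t_j)\ge t_jn_j/8.$$

Sum over $j$ and apply (7). The weights $u'=2u/(1+\sigma)$ have $\|u'\|_1\le k$, so

$$\frac s8\le\ln\det\Big(\frac{4\tau}{\lambda}M_0\Big)\le d\ln(1+\sigma)+\ln\det(I+\Sigma_{u'}/\lambda)\le d\sigma+\Gamma_k.$$

Condition (3) implies $k\ge576\tau(d+\Gamma_k)$. Hence

$$\sigma\le\frac{288\tau}{k}(d\sigma+\Gamma_k)\le\frac{\sigma+1}2,$$

and so $\sigma\le1$. Consequently,

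$$2\tau M_0\preceq\lambda I+\Sigma_u,\qquad\|u\|_1\le k/2,\qquad u_i\le1\ \text{ for all }i.\tag{8}$$

**Step 3: $u_i\le w_i(M_0)$.** Since $M_0\succeq t_jH_j$, we have $t_jM_0^{-1}\preceq H_j^{-1}$. By Lemma 4.6(c),

$$u_i\,x_i^\top M_0^{-1}x_i\le18\tau\sum_{j=1}^Jw_i^{(j)}x_i^\top H_j^{-1}x_i\le18\tau\sum_{j\ge1}\frac{\varepsilon}{1000j^3h}<1.$$

Together with $u_i\le1$, this proves the claim.

**Step 4: the set $D$.** By Lemma 4.5 and (8),

$$\Sigma^{M_0}-\Sigma_u\preceq\Sigma^{M_0}-2\tau M_0+\lambda I\preceq\hat\Sigma\preceq\Sigma^{M_0}+\lambda I\preceq\Sigma+\lambda I.$$

The left side is $\Sigma-\Sigma_b$, where $b_i=1-w_i(M_0)+u_i$. Step 3 gives $b\in[0,1]^n$, and $\|b\|_1\le|U_0|+\|u\|_1\le3k/2$. Lemma E.2 provides a set $D$ with $\Sigma_b\preceq\Sigma_D$ and $|D|\le6k+32d\ln(2d)\le7k$. This proves (1).

**Bounded records.** If $\|x_i\|\le R$ for all $i$, the AM–GM inequality and $d\le h$ give

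$$\Gamma_k\le d\ln\Big(1+\frac{kR^2}{d\lambda}\Big)\le h\ln\Big(1+\frac{kR^2}{h\lambda}\Big).$$

Write $k=zh^2/\varepsilon$ with $z\ge1$, and $\kappa'=hR^2/(\varepsilon\lambda)$. Then (3) follows from $z\ge C(1+\ln z+\ln(1+\kappa'))$. This holds when $z$ is a sufficiently large constant multiple of $\ln(2+\kappa')$. ∎

### D.2 Proof of Theorem 3.2

We use a packing argument. Let $r=\lfloor d/2\rfloor\ge d/3$ and $t=\lceil r\ln(\kappa)/(16\varepsilon)\rceil$. Since $\ln\kappa\ge48$,

$$\frac d\varepsilon\le t\le\frac{r\ln\kappa}{8\varepsilon},\qquad rt\le n.$$

It suffices to show that $k>rt/4$. Suppose otherwise.

Let $\Theta\in\mathbb R^{r\times r}$ have independent $N(0,1/r)$ entries and columns $\theta_1,\dots,\theta_r$. Call $\Theta$ *admissible* if $\|\Theta\|\le4$. By Lemma E.1(a), this has probability at least $1/2$. For admissible $\Theta$, form a dataset with $t$ copies of each vector

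$$y_j=\tfrac R5(e_j,\theta_j),\qquad j\in[r],$$

and with all other records zero. If $d$ is odd, append a zero coordinate. All records have norm at most $R$. Call a matrix *valid* for $\Theta$ if it satisfies (1) on this dataset with $|D|\le k$.

Suppose that one matrix is valid for two admissible matrices $\Theta$ and $\Theta'$, and let $\Sigma'$ be the covariance of the second dataset. After at most $rt/4$ deletions from the first dataset, at least $r/2$ indices $j$ retain $t/2$ or more copies. For each of them,

$$\tfrac t2\,y_jy_j^\top\preceq\Sigma'+\lambda I.$$

For a unit vector $z\in\mathbb R^r$, the vector $(-\Theta'^\top z,z)$ lies in the kernel of $\Sigma'$ and has squared norm at most $17$. Its inner product with $y_j$ is $\frac R5\langle z,\theta_j-\theta_j'\rangle$. Hence these indices satisfy

$$\|\theta_j-\theta_j'\|^2\le\Delta^2:=\frac{850\lambda}{tR^2}\le\frac{850}{\kappa}.$$

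The density of $\theta_j$ is at most $(r/2\pi)^{r/2}$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. So $\theta_j$ falls in a given ball of radius $\Delta$ with probability at most $(e\Delta^2)^{r/2}\le(e^8/\kappa)^{r/2}$.

Now fix any matrix, and fix one admissible $\Theta'$ for which it is valid, if there is one. By a union bound over sets of columns, the probability that $\Theta$ is admissible and the matrix is valid for $\Theta$ is at most $2^r(e^8/\kappa)^{r^2/4}$.

Each of our datasets differs from the all-zero dataset in $rt$ records. Apply privacy $rt$ times and average over $\Theta$. Since the output on the all-zero dataset is independent of $\Theta$,

$$\frac14\le e^{\varepsilon rt}\,2^r\Big(\frac{e^8}{\kappa}\Big)^{r^2/4}\le\exp\Big(r^2\Big(3-\frac{\ln\kappa}{8}\Big)\Big)\le e^{-3}.$$

This is a contradiction. ∎

### D.3 Proof of Theorem 3.3

Privacy is Lemma 4.1. Let $m=\lceil64\varepsilon/\ell\rceil\le65\varepsilon/\ell$. Given $K$, the variable $\|Zy\|^2$ is distributed as $(y^\top V^{-1}y)\chi_m^2$. We use the standard bounds $\mathbb P[\chi_m^2\ge2m]\le e^{-m/8}$ and $\mathbb P[\chi_m^2\le m/2]\le e^{-m/11}$.

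For the first claim, apply Lemma 4.3 with $L=\ln(4/\beta)$. With probability at least $1-\beta/2$, all but $3000(\Gamma+L)/\ell$ records have $x_i^\top V^{-1}x_i\le4/m$. The probability that any record with this property is rejected is at most $ne^{-m/8}\le\beta/2$.

For the second claim, choose $\theta$ proportional to $(\Sigma+\lambda I)^{-1}y$ with $\theta^\top(\Sigma+\lambda I)\theta=1$. Then $\langle\theta,y\rangle^2\ge\ell$. We show that

$$\mathbb P[\theta^\top V\theta>4\varepsilon]\le e^{-m/3}.\tag{9}$$

For $i\in K$, Lemmas A.1 and A.2 and the Cauchy–Schwarz inequality give

$$v_i\ge c(K)-c(K-i)=-\frac m2\ln(1-x_i^\top V^{-1}x_i)\ge\frac m2\cdot\frac{\langle\theta,x_i\rangle^2}{\theta^\top V\theta}.$$

Let $a_i=\langle\theta,x_i\rangle^2/(4\varepsilon)$ and $Y_i=\max\{0,\min\{a_i,2v_i/m\}\}$. If $\theta^\top V\theta>4\varepsilon$, then

$$\sum_iY_i\ge\sum_{i\in K}\frac{\langle\theta,x_i\rangle^2}{\theta^\top V\theta}=1-\frac{\varepsilon\lambda\|\theta\|^2}{\theta^\top V\theta}>\frac34.$$

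The $Y_i$ are independent, and $\mathbb P[Y_i>t]=pe^{-mt/2}$ for $0\le t<a_i$. Hence $\mathbb E\,e^{mY_i/2}=1+pma_i/2$. Since $p\sum_ia_i\le1/12$, Markov's inequality bounds the probability in (9) by $\exp\big(\frac m2(\frac1{12}-\frac34)\big)=e^{-m/3}$.

When $\theta^\top V\theta\le4\varepsilon$, Cauchy–Schwarz gives $y^\top V^{-1}y\ge\ell/(4\varepsilon)\ge16/m$. So $y$ is rejected except with probability $e^{-m/3}+e^{-m/11}\le e^{-4\varepsilon/\ell}$. ∎

## E Technical Lemmas

**Lemma E.1 (standard facts).**

- *(a) (Davidson and Szarek, 2001.) For an $m\times d$ standard Gaussian matrix with $m\ge d$ and any $t\ge0$, each of the events $s_{\max}>\sqrt m+\sqrt d+t$ and $s_{\min}<\sqrt m-\sqrt d-t$ has probability at most $e^{-t^2/2}$.*
- *(b) (Vershynin, 2018, Chapter 4.) There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|A\|\le2\max_{z\in\mathcal N}|z^\top Az|$ for every symmetric $A\in\mathbb R^{d\times d}$.*
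- *(c) (Tropp, 2012.) Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le\eta$ and $\sum_i\mathbb EX_i=\mu I$. Then $\mathbb P[\lambda_{\min}(\sum_iX_i)\le\mu/2]\le d\,e^{-\mu/(8\eta)}$.*

The last lemma is a simple form of one-sided spectral rounding. Lau and Zhou (2020) prove sharper versions.

**Lemma E.2.** *For every $b\in[0,1]^n$ there is $D\subseteq[n]$ with $\Sigma_b\preceq\Sigma_D$ and $|D|\le4\|b\|_1+32d\ln(2d)$.*

*Proof.* Put every index with $b_i>1/2$ into $D$. Each dominates its own term and adds $1\le2b_i$ to $|D|$. So we may assume $0<b_i\le1/2$ for all $i$. Work in the range of $\Sigma_b$ and let $y_i=\Sigma_b^{-1/2}x_i$, so that $\sum_ib_iy_iy_i^\top=I$.

Let $\Lambda=8\ln(2d)$. Include $i$ in $D$ independently with probability $q_i=\min\{1,2b_i(1+\Lambda\|y_i\|^2)\}$, and set

$$X_i=\frac{2b_i}{q_i}\mathbf 1[i\in D]\,y_iy_i^\top.$$

Then $\sum_iX_i\preceq\sum_{i\in D}y_iy_i^\top$ and $\sum_i\mathbb EX_i=2I$. If $q_i<1$, then $\|X_i\|\le1/\Lambda$. If $q_i=1$, then $X_i$ is deterministic and can be split into equal parts of norm at most $1/\Lambda$. By Lemma E.1(c), $\sum_iX_i\succeq I$ except with probability $de^{-\Lambda/4}\le1/4$.

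Finally, $\mathbb E|D|\le2\|b\|_1+2\Lambda d$, and $|D|$ exceeds twice this value with probability at most $1/2$. Some outcome therefore has both required properties. ∎
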